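# A Short Convergence Proof for a General Approximation Method for Convex Optimization Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Tian and Huang (2014) proved strong convergence of a proximal method for minimizing a lower semicontinuous convex function over a closed convex subset of a Hilbert space, assuming that a minimizer exists and that the parameters satisfy certain control conditions. We give a short, self-contained proof of their theorem. A penalty inequality, which does not involve the iterates, turns one expansion of the squared distance to the solution into a linear recursion. The proof needs no prior bound on the iterates, no asymptotic regularity, no subsequences, and no division into cases. It does not use the bounded variation conditions of the original theorem. We also apply the result to consistent split feasibility problems.

## 1. Introduction

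Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $h:C\to\mathbb R$ is convex and lower semicontinuous. We are concerned with the problem

$$\min_{x\in C}h(x), \tag{1}$$

whose solution set $S$ is assumed to be nonempty. Fix a contraction $f:H\to H$ with coefficient $\rho\in(0,1)$, a $k$-Lipschitzian and $\eta$-strongly monotone operator $F:C\to H$, and numbers $\mu,\gamma>0$. A particular minimizer $z\in S$ is selected by the variational inequality

$$\langle(\mu F-\gamma f)z,\ z-x\rangle\le0,\qquad\forall x\in S. \tag{2}$$

In 2014, building on fixed point schemes of Tian [1] and Jung [2], Tian and Huang [3] studied the iteration that starts at any $x_1\in H$ and determines $u_n\in C$ and $x_{n+1}$ by

$$\begin{gathered}
h(y)-h(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\qquad\forall y\in C,\\
x_{n+1}=\alpha_n\gamma f(x_n)+\big((1-\beta_n)I-\alpha_n\mu F\big)u_n+\beta_nx_n,
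\end{gathered} \tag{3}$$

with $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$. Their main result [3, Theorem 8] states that $\{x_n\}$ converges strongly to the solution of (2) if

$$\mu<\frac{2\eta}{k^2},\qquad \gamma\rho<\mu\eta-\frac{\mu^2k^2}{2}, \tag{4}$$

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\limsup_{n\to\infty}\beta_n<1,\qquad\liminf_{n\to\infty}r_n>0, \tag{5}$$

$$\sum_{n=1}^\infty\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|\big)<\infty. \tag{6}$$

They rewrite (1) as an equilibrium problem and prove a contraction estimate. They then show in turn that $\{x_n\}$ is bounded, that $x_{n+1}-x_n\to0$, that $x_n-u_n\to0$, and that weak cluster points belong to $S$. A further estimate and a lemma of Xu [4] finish the proof.

For a constant anchor, that is, for $F=I$, $\mu=\gamma=1$, and $f$ constant, conditions like (6) were already known to be unnecessary. Wang and Cui [5] proved this in 2012 for resolvents of maximal monotone operators. For $\beta_n=0$, Aoyama and Toyoda [6] and Sipoş [7] obtained versions in certain Banach spaces and in CAT(0) spaces, respectively.

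The shortest earlier approach that we know comes from this line of work. One bounds the iterates and then distinguishes two cases, using Maingé's lemma [8] to select suitable indices. The cases can also be packaged in a lemma on subsequences, as in Saejung and Yotkaew [9] or, recently and in finite dimensions, Barros et al. [10]. Along the selected indices one must still show that the residuals vanish and deduce a limit superior inequality. Comparison arguments of Suzuki [11] and of Aoyama and Kimura [12] pass from a constant anchor to a contraction or a strongly monotone operator.

A different idea appears in continuous time. In 2008, Cominetti, Peypouquet, and Sorin [13] proved strong convergence of the Tikhonov-regularized subgradient flow without a bounded variation condition. They compare with the optimal value of the regularized problem and obtain a linear differential inequality for the squared distance to the solution. Related penalty estimates occur in the work of Cabot [14] and of Attouch and Czarnecki [15] on hierarchical minimization.

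In this paper, we adapt that idea to (3). The operator $\mu F-\gamma f$ need not be a gradient, so we penalize a quadratic function built from its value at $z$. For each $\varepsilon>0$ this leads directly to

$$\|x_{n+1}-z\|^2\le(1-\sigma\alpha_n)\|x_n-z\|^2+3\varepsilon\alpha_n \tag{7}$$

for all large $n$, where $\sigma=(\mu\eta-\gamma\rho)/2$. This one estimate replaces all the intermediate assertions about the iterates listed above. It yields convergence whenever $\gamma\rho<\mu\eta$ and (5) holds, and in fact under the weaker condition (12) below. The theorem of Tian and Huang therefore follows in full. The simplification uses the values of $h$, and we make no claim about the general monotone operators treated in [5].

## 2. Preliminaries

**Definition 1.** For $k,\eta>0$, an operator $A:C\to H$ is *$k$-Lipschitzian* if $\|Ax-Ay\|\le k\|x-y\|$, and *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$, for all $x,y\in C$.

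Besides Banach's contraction principle, we use three textbook facts (see [16]).

- **(P1)** The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive. A point $z\in K$ equals $P_Kv$ exactly when $\langle v-z,x-z\rangle\le0$ for all $x\in K$.
- **(P2)** Bounded closed convex subsets of $H$ are weakly compact. Hence a decreasing sequence of nonempty sets of this kind has a common point.
- **(P3)** For $x_n\in H$ and $r_n>0$, exactly one $u_n\in C$ satisfies the first line of (3), namely the minimizer of $h+\|\cdot-x_n\|^2/(2r_n)$ over $C$.

Fact (P3) serves only to define the iteration. From now on we assume that $\gamma\rho<\mu\eta$, and we write

$$G=\mu F-\gamma f,\qquad \sigma=\frac{\mu\eta-\gamma\rho}{2}>0,\qquad L=\mu k+\gamma\rho. \tag{8}$$

The first lemma is classical.

**Lemma 2.** *Exactly one $z\in S$ satisfies (2).*

*Proof.* The set $S$ is nonempty, closed, and convex, and $G$ is $L$-Lipschitzian and $2\sigma$-strongly monotone. For $x,y\in S$ and $s>0$,

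$$\|(I-sG)x-(I-sG)y\|^2\le(1-4\sigma s+L^2s^2)\|x-y\|^2. \tag{9}$$

Thus $P_S(I-sG):S\to S$ is a contraction for small $s$. By (P1), its fixed points are precisely the solutions of (2). ∎

Let $z$ be this solution and put $w=Gz$, so that

$$\langle w,u-z\rangle\ge0,\qquad\forall u\in S. \tag{10}$$

The next lemma extends (10) from $S$ to all of $C$ at the cost of a penalty. It is an instance of the familiar convergence of optimal values in the exterior penalty method.

**Lemma 3.** *For every $\varepsilon>0$ there is $m\in\mathbb N$ such that*

$$\langle w,u-z\rangle+\sigma\|u-z\|^2+m\big(h(u)-h(z)\big)>-\varepsilon,\qquad\forall u\in C. \tag{11}$$

*Proof.* Let $K_m$ be the set of $u\in C$ at which (11) fails. It is closed and convex, because the left side is lower semicontinuous and convex in $u$. Since $h\ge h(z)$ on $C$, the sets $K_m$ decrease with $m$ and lie in the ball $\|u-z\|\le\|w\|/\sigma$.

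If none of them were empty, (P2) would give a common point $u$. Letting $m\to\infty$ forces $h(u)=h(z)$, so $u\in S$. By (10), the left side of (11) is then nonnegative, a contradiction. ∎

## 3. Main Results

**Theorem 4.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $h:C\to\mathbb R$ be a lower semicontinuous convex function whose set $S$ of minimizers is nonempty. Let $f:H\to H$ be a contraction with coefficient $\rho$, let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $\mu,\gamma>0$ satisfy $\gamma\rho<\mu\eta$. Suppose that $\alpha_n>0$, $\beta_n\in[0,1)$, and $r_n>0$ satisfy*

$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad t_n:=\frac{\alpha_n}{1-\beta_n}\to0,\qquad\frac{t_n}{r_n}\to0. \tag{12}$$

*Then, for every $x_1\in H$, the sequence $\{x_n\}$ in (3) converges strongly to the unique solution $z\in S$ of (2).*

*Proof.* Fix $\varepsilon>0$ and take $m$ from Lemma 3. Put

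$$a_n=\|x_n-z\|^2,\qquad d_n=a_n-\|u_n-z\|^2,\qquad g_n=\mu Fu_n-\gamma f(x_n).$$

Choosing $y=z$ in (3) gives

$$d_n=\|x_n-u_n\|^2+2\langle x_n-u_n,u_n-z\rangle\ge2r_n\big(h(u_n)-h(z)\big)\ge0. \tag{13}$$

In particular, $\|u_n-z\|\le\|x_n-z\|$. Since $g_n=w+\mu(Fu_n-Fz)-\gamma(f(x_n)-f(z))$, it follows that

$$\|g_n\|^2\le2\|w\|^2+2L^2a_n \tag{14}$$

and

$$\begin{aligned}
\langle g_n,u_n-z\rangle&\ge\langle w,u_n-z\rangle+\mu\eta(a_n-d_n)-\gamma\rho a_n\\
&\ge\sigma a_n-\varepsilon-\Big(\mu\eta+\frac m{2r_n}\Big)d_n.
\end{aligned} \tag{15}$$

The last step uses $\langle w,u_n-z\rangle\ge-\varepsilon-\sigma a_n-md_n/(2r_n)$, which comes from (11) and (13).

The update in (3) reads $x_{n+1}=\beta_nx_n+(1-\beta_n)(u_n-t_ng_n)$. By convexity of the squared norm,

$$\begin{aligned}
a_{n+1}&\le\beta_na_n+(1-\beta_n)\|u_n-z-t_ng_n\|^2\\
&=a_n-\alpha_n\Big[\frac{d_n}{t_n}+2\langle g_n,u_n-z\rangle-t_n\|g_n\|^2\Big].
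\end{aligned} \tag{16}$$

By (14) and (15), the expression in square brackets is at least

$$\big(2\sigma-2L^2t_n\big)a_n-\big(2\varepsilon+2\|w\|^2t_n\big)+\Big(1-2\mu\eta t_n-m\frac{t_n}{r_n}\Big)\frac{d_n}{t_n}. \tag{17}$$

By (12), the three quantities in parentheses tend to $2\sigma$, $2\varepsilon$, and $1$, and $\alpha_n\le t_n\to0$. Since $a_n,d_n\ge0$, there is $N$ such that, for $n\ge N$, expression (17) is at least $\sigma a_n-3\varepsilon$ and $\sigma\alpha_n<1$. This proves (7), that is,

$$a_{n+1}-\frac{3\varepsilon}\sigma\le(1-\sigma\alpha_n)\Big(a_n-\frac{3\varepsilon}\sigma\Big),\qquad n\ge N. \tag{18}$$

Iterating, we obtain

$$a_{n+1}\le\frac{3\varepsilon}\sigma+a_N\prod_{j=N}^n(1-\sigma\alpha_j). \tag{19}$$

The product tends to zero because $\sum\alpha_j=\infty$. Thus $\limsup a_n\le3\varepsilon/\sigma$ for every $\varepsilon>0$, and $x_n\to z$. ∎

**Corollary 5** (Tian and Huang [3, Theorem 8]). *In the setting of Section 1, assume (4), (5), and (6). Then the sequence $\{x_n\}$ in (3) converges strongly to the solution $z\in S$ of (2).*

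*Proof.* Condition (4) implies $\gamma\rho<\mu\eta$, and (5) implies (12). Apply Theorem 4. ∎

**Remark 6.** Condition (6) was not used. Moreover, (12) allows $\beta_n\to1$ and $r_n\to0$ simultaneously, for example with $\alpha_n=(n+1)^{-1}$ and $1-\beta_n=r_n=(n+1)^{-1/3}$. The choice $F=I$, $\mu=\gamma=1$ is admissible in Theorem 4 for every $\rho<1$ and gives [3, Corollary 10].

**Remark 7.** Neither limit in (12) can be omitted. Take $H=C=\mathbb R$, $h(x)=x^2/2$, $F=I$, $f\equiv1$, and $\mu=\gamma=1$. Then $z=0$, $u_n=x_n/(1+r_n)$, and

$$x_{n+1}-x_n=\alpha_n(1-q_nx_n),\qquad 0<q_n=\frac{1+r_n/t_n}{1+r_n}\le1+\frac{\min\{1,r_n\}}{t_n}. \tag{20}$$

Let $\alpha_n=1/(n+1)$. If $\beta_n=1-\alpha_n$ and $r_n=n$, only the condition $t_n\to0$ fails. If $\beta_n=1/2$ and $r_n=\alpha_n$, only the condition $t_n/r_n\to0$ fails. In both examples $\{q_n\}$ is bounded. Convergence to $0$ would therefore give $x_{n+1}-x_n\ge\alpha_n/2$ for large $n$, which is impossible since $\sum\alpha_n=\infty$.

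## 4. Application

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $B:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [17] asks for a point of

$$\Gamma=\{x\in C:Bx\in Q\}. \tag{21}$$

As in [3], we apply (3) in $H=H_1$ with

$$h(x)=\tfrac12\|Bx-P_QBx\|^2. \tag{22}$$

The following statement contains [3, Theorem 12].

**Theorem 8.** *Suppose that $\Gamma\ne\emptyset$ and that $f$, $F$, $\mu$, $\gamma$, $\{\alpha_n\}$, $\{\beta_n\}$, and $\{r_n\}$ satisfy the hypotheses of Theorem 4. Then the sequence $\{x_n\}$ defined by (3) and (22) converges strongly to the unique $z\in\Gamma$ such that $\langle(\mu F-\gamma f)z,z-x\rangle\le0$ for all $x\in\Gamma$.*

*Proof.* The function $h(x)=\frac12\operatorname{dist}(Bx,Q)^2$ is convex, continuous, and nonnegative, and its zeros in $C$ are the points of $\Gamma$. Hence $S=\Gamma$, and Theorem 4 applies. ∎

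## References

[1] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 73, pp. 689–694, 2010.

[2] J. S. Jung, "Some results on a general iterative method for $k$-strictly pseudo-contractive mappings," *Fixed Point Theory and Applications*, vol. 2011, article 24, 2011.

[3] M. Tian and L.-H. Huang, "A general approximation method for a kind of convex optimization problems in Hilbert spaces," *Journal of Applied Mathematics*, vol. 2014, 2014.

[4] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[5] F. Wang and H. Cui, "On the contraction-proximal point algorithms with multi-parameters," *Journal of Global Optimization*, vol. 54, pp. 485–491, 2012.

[6] K. Aoyama and M. Toyoda, "Approximation of zeros of accretive operators in a Banach space," *Israel Journal of Mathematics*, vol. 220, pp. 803–816, 2017.

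[7] A. Sipoş, "Abstract strongly convergent variants of the proximal point algorithm," arXiv:2108.13994, 2021.

[8] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[9] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[10] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[11] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[12] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[13] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *Journal of Differential Equations*, vol. 245, pp. 3753–3763, 2008.

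[14] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[15] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2nd edition, 2017.

[17] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.
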